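# Deciding Optimal Stabilization of Itô Systems with Indefinite Weights Is Polynomial-Time Equivalent to a Constant-Gap Stabilizability Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indefinite stochastic linear quadratic (LQ) control is usually reduced to the definite case through a solution of a linear matrix inequality (LMI), under kernel and detectability conditions. This paper gives a reduction that needs none of these. From an infinite-horizon problem with constant rational coefficients and arbitrary rational symmetric weights, we construct in polynomial time a system $dx=(Ax+Bu)dt+Cx\,dw$ with integer entries between $-4$ and $4$. If the problem has an optimal stabilizing gain, some feedback makes the second moment of the new system decay at least like $e^{-t}$. Otherwise, from some initial state, the second moment grows at least like $e^{t}$ under every control.

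Distinguishing these two cases is therefore polynomial-time equivalent to deciding solvability exactly. It is also equivalent to exact stabilizability, to its negation, and to finding the sign of a number defined by nested stochastic Riccati equations. The key technique is to let the controller propose the results of algebraic operations, and to use the noise to check them.

*Key words:* Indefinite stochastic LQ control; generalized algebraic Riccati equation; mean-square stabilization; computational complexity.

## 1 Introduction

LQ control goes back to Kalman [1], and Wonham [2] extended it to systems with multiplicative noise. Chen, Li and Zhou [3] found that a stochastic LQ problem can be well posed even when its control weight is indefinite. For stabilizable systems on the infinite horizon, well-posedness is equivalent to the feasibility of an LMI. Solvability is equivalent to the existence of a stabilizing solution of a generalized algebraic Riccati equation (GARE) [4]–[7].

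Li, Qi and Zhang [8] asked for a stabilization criterion in the indefinite case. Their method subtracts an LMI solution $\hat P$ from the Riccati variable, which makes the weights semidefinite. It requires that $\hat P$ exists and satisfies a kernel condition, and that the shifted problem is exactly detectable. Stabilizability itself has recently been studied through the subspace of stabilizable initial states [9], through stabilization at arbitrary rates [10], and through computable bounds on the best rate [11].

Two questions remain. Can the indefinite problem be reduced to a definite one without finding $\hat P$ and without further assumptions? Does the resulting test become easier when the system is far from the critical decay rate?

The LMI formulation does not settle either question, because no polynomial-time algorithm is known for exact semidefinite feasibility [12]. That problem is at least as hard as PosSLP, the sign problem for an integer given by an arithmetic circuit [13], [14]. It is also at least as hard as simple stochastic games [15]. These lower bounds concern general LMIs. Etessami and Yannakakis [16] showed that coarse approximation can be PosSLP-hard for other fixed-point problems.

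This paper answers yes to the first question and, in the worst case, no to the second. For constant rational data, Theorem 4 shows that the following tasks and their complements are polynomial-time equivalent:

- deciding whether an optimal stabilizing gain exists, for arbitrary weights;
- deciding mean-square stabilizability, alone or together with feasibility of the LMI;
- deciding the sign of a number computed by arithmetic operations and stabilizing solutions of Riccati equations;
- distinguishing decay like $e^{-t}$ from unavoidable growth like $e^{t}$, for bounded integer coefficients and a single state-dependent noise;
- distinguishing, for a stable plant with bounded integer coefficients, whether the weight $-1$ on one input is admissible or no negative weight is.

Moreover, any polynomial-time computation with a stabilizability oracle reduces to a single instance of any of these tasks.

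The proof has three parts. Theorem 1 identifies the stabilizing solution with a stabilizable subspace. It combines the classical invariant subspace method [17] with the treatment of the adjoint diffusion coefficient as a control [18]. Theorem 2 shows that such subspaces can be composed. Theorem 3, the main step, turns an exact question about one initial state into a constant gap. It uses a dynamic form of the repeated squaring in Khachiyan's example (see [12]), and chooses large constants by quantifier elimination as in [15].

Section 2 collects preliminary results. Section 3 proves the main results. Section 4 gives two examples, and Section 5 concludes.

## 2 Preliminaries

We write $M'$ for the transpose, $M^\dagger$ for the pseudo-inverse, and $|x|_P^2=x'Px$. Initial states are deterministic. Controls are progressively measurable and square integrable on finite intervals. A state–control pair $\zeta=(x,u)$ is an *$L^2$ trajectory* if $E\int_0^\infty|\zeta|^2dt<\infty$. In that case $E[x(t)x(t)']\to0$, because this function is integrable and has a limit by Itô's formula.

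For a quadratic form $W$ in the state, $\mathcal GW$ denotes the drift of $W(x(t))$. It is a quadratic form in $\zeta$.

The *rate* of an uncontrolled linear system is the spectral abscissa of its second-moment equation. We use the following standard facts [19].

- The rate is continuous in the coefficients.
- It is negative if and only if all trajectories are in $L^2$. Then $L^2$ forcing terms also produce $L^2$ trajectories.
- It is less than $\lambda$ if and only if $\mathcal GW-\lambda W$ is negative definite for some $W>0$.
- A block triangular system has rate less than $\lambda$ if its diagonal blocks do. For two blocks, use $W_1+\delta W_2$ with $\delta$ small.

Consider the system and the cost

$$dx=(Ax+Bu)dt+(Cx+Du)dw,\qquad x(0)=x_0,\tag{1}$$

$$J=E\int_0^\infty(x'Qx+u'Ru)\,dt.\tag{2}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $w$ is a scalar Brownian motion, and $Q,R$ are symmetric. A gain $K$ is *stabilizing* if the feedback $u=Kx$ gives a negative rate.

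**Problem 1.** Find a stabilizing gain that, for every $x_0$, minimizes (2) over the $L^2$ trajectories from $x_0$.

Put

$$H(P)=\begin{bmatrix}A'P+PA+C'PC+Q&PB+C'PD\\ B'P+D'PC&R+D'PD\end{bmatrix},\qquad T_K=\begin{bmatrix}I\\K\end{bmatrix}.$$

The set used in [8] is

$$\mathcal P=\{\hat P=\hat P':\ H(\hat P)\ge0,\ \ker(R+D'\hat PD)\subseteq\ker B\cap\ker D\}.$$

For every symmetric $P$ and every $L^2$ trajectory, Itô's formula gives

$$J=x_0'Px_0+E\int_0^\infty\zeta'H(P)\zeta\,dt.\tag{3}$$

**Definition 1.** A symmetric $P$ is a *stabilizing solution* if $H(P)T_K=0$ for some stabilizing gain $K$.

Eliminating $K$ gives the two equalities of the GARE in [8]. We do not impose a sign on $R+D'PD$ in this definition.

The first lemma is known [5], [7].

**Lemma 1.** (a) Problem 1 is solvable if and only if there is a stabilizing solution $P$ with $R+D'PD\ge0$. Then $H(P)\ge0$ and the optimal cost is $x_0'Px_0$.

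(b) If (1) is stabilizable and $H(\hat P)>0$, then Problem 1 is solvable and $P\ge\hat P$.

*Proof.* (a) If $H(P)T_K=0$, then $\zeta'H(P)\zeta=|u-Kx|^2_{R+D'PD}$. Sufficiency follows from (3).

Conversely, let $K$ solve Problem 1, and let $P$ solve the Lyapunov equation $T_K'H(P)T_K=0$. Use $u=Kx+v\mathbf 1_{[0,\tau]}$ in (3), divide the excess cost by $\tau$, and let $\tau\to0$. Since $x_0$ and $v$ are arbitrary, $H(P)\ge0$. Hence $H(P)T_K=0$.

(b) By (3), the problem is equivalent to one with the positive definite weight $H(\hat P)$. The definite theory [7] applies, and (3) gives $P\ge\hat P$. ∎

The proofs also use systems with several independent Brownian motions and a linear constraint:

$$dx=F_0\zeta\,dt+\sum_{j=1}^dF_j\zeta\,dw_j,\qquad \zeta(t)\in Z\ \text{ a.e.}\tag{4}$$

Here $Z$ is a subspace. The system is *unconstrained* if $Z$ is the whole space. Let $\mathscr E$ be the set of initial states of its $L^2$ trajectories.

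For one noise and no constraint, closely related statements to Lemmas 2 and 3 are proved in [9]. We prove the forms needed here.

**Lemma 2.** (a) $\mathscr E$ is a subspace and does not depend on the filtration. There is a gain $K$ such that $T_K\mathscr E\subseteq Z$, $F_jT_K\mathscr E\subseteq\mathscr E$ for $0\le j\le d$, and the closed loop has negative rate on $\mathscr E$.

(b) Add $\sum_i\gamma_i\,d\tilde w_i$ to (4), where the $\gamma_i$ are $L^2$ processes and the $\tilde w_i$ are further independent Brownian motions. The forced system has an $L^2$ trajectory from $x_0$ if and only if $x_0\in\mathscr E$ and $\gamma_i(t)\in\mathscr E$ a.e. for all $i$.

*Proof.* For an $L^2$ trajectory of the forced system, put

$$M=E\!\int_0^\infty\!\zeta\zeta'dt=\begin{bmatrix}X&Y'\\Y&U\end{bmatrix},\qquad S=x_0x_0'+\sum_iE\!\int_0^\infty\!\gamma_i\gamma_i'\,dt.$$

Itô's formula gives

$$F_0\begin{bmatrix}X\\Y\end{bmatrix}+\begin{bmatrix}X\\Y\end{bmatrix}'F_0'+\sum_{j\ge1}F_jMF_j'+S=0.\tag{5}$$

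Now take any $M,S\ge0$ satisfying (5) with $\operatorname{im}M\subseteq Z$. Set $K=YX^\dagger$ and $A_j=F_jT_K$. Then $Y=KX$ and $M\ge T_KXT_K'$. Therefore $\mathcal LX+S\le0$, where

$$\mathcal LX=A_0X+XA_0'+\sum_{j\ge1}A_jXA_j'.$$

The semigroup $e^{t\mathcal L}$ preserves semidefiniteness, so

$$X_S:=\int_0^\infty e^{t\mathcal L}S\,dt\le X,\qquad \mathcal LX_S+S=0.$$

Let $v\in\ker X_S$. From $v'(\mathcal LX_S+S)v=0$ we get $Sv=0$ and $X_SA_j'v=0$ for $j\ge1$. Then $(\mathcal LX_S+S)v=0$ gives $X_SA_0'v=0$. Thus $V=\operatorname{im}X_S$ contains $\operatorname{im}S$ and is invariant under every $A_j$.

We also have $T_KV\subseteq\operatorname{im}M\subseteq Z$. The rate on $V$ is negative because $e^{t\mathcal L}X_S\to0$. Hence $\operatorname{im}S\subseteq V\subseteq\mathscr E$, which proves necessity in (b).

Next sum (5) over unforced trajectories whose initial states span the linear hull of $\mathscr E$. The same argument gives $V=\mathscr E$, which is (a). The gain in (a) proves sufficiency in (b). ∎

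**Lemma 3.** Let (4) be unconstrained and $f\notin\mathscr E$. For every $c$ there is $P\ge0$ with $f'Pf\ge c$ and $\mathcal G|x|_P^2+|\zeta|^2\ge0$ for all $\zeta$.

*Proof.* The minimum of $E\int_0^\tau|\zeta|^2dt$ is $x_0'\Pi(\tau)x_0$, where [20]

$$x'\dot\Pi x=\min_u\big(\mathcal G|x|_\Pi^2+|\zeta|^2\big),\qquad\Pi(0)=0.$$

This minimum is nondecreasing in $\tau$. Hence $\dot\Pi\ge0$, and every $\Pi(\tau)$ satisfies the required inequality.

Suppose $f'\Pi(\tau)f$ were bounded. The optimal trajectories, extended by zero, would have a weak limit point in $L^2$. The state equation on each finite interval is a closed affine condition, so the limit would be an $L^2$ trajectory from $f$. This is a contradiction. ∎

**Lemma 4** ([15, Theorem 5.1], based on [21]). There is an absolute constant $c$ with the following property. Consider finitely many polynomial equations and inequalities in a parameter $t$ and $\nu$ real unknowns. Suppose that the degrees are at most $\delta$, where $\delta\ge2$, and that the coefficients are integers of at most $b$ bits. Then the system is solvable either for all $t>2^{b\delta^{c\nu}}$ or for no such $t$.

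In each application, this threshold is below $2^{2^k}$ for a computable $k$ that is polynomial in the input length. Matrix inequalities are covered by writing $M\ge0$ as $M=YY'$, with $Y$ invertible if $M>0$.

## 3 Main results

Associate with (1)–(2) the following constrained system, with state $(x,p)$ and control $(u,q)$:

$$\begin{aligned}dx&=(Ax+Bu)dt+(Cx+Du)dw,\\ dp&=-(A'p+C'q+Qx)dt+q\,dw,\\ 0&=Ru+B'p+D'q.\end{aligned}\tag{6}$$

Denote its stabilizable subspace by $\mathscr H$.

**Theorem 1.** For arbitrary real data, a stabilizing solution $P$ exists if and only if $\mathscr H$ projects onto the whole $x$-space. In that case $\mathscr H=\{(x,Px):x\in\mathbb R^n\}$, so $P$ is unique.

*Proof.* "Sufficiency": For two $L^2$ trajectories of (6), Itô's formula applied to $x'\tilde p$ gives

$$x_0'\tilde p_0=E\int_0^\infty(x'Q\tilde x+u'R\tilde u)\,dt=\tilde x_0'p_0.$$

Since $x_0$ is arbitrary, $\tilde x_0=0$ forces $\tilde p_0=0$. Thus $\mathscr H$ is the graph of a matrix $P$, and the same identity shows that $P$ is symmetric.

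Lemma 2(a) gives a stabilizing feedback $u=Kx$, $q=\Lambda x$ on this graph. Invariance of the graph and the constraint read

$$\Lambda=P(C+DK),\qquad P(A+BK)=-(A'P+C'\Lambda+Q),\qquad RK+B'P+D'\Lambda=0.$$

Eliminating $\Lambda$ gives $H(P)T_K=0$.

"Necessity": Let $H(P)T_K=0$ with $K$ stabilizing. Then $u=Kx$, $p=Px$, $q=P(C+DK)x$ is an $L^2$ trajectory of (6) from every point $(x_0,Px_0)$. ∎

**Definition 2.** A *Riccati program* starts from the number $1$ and executes a list of instructions. Each instruction produces one of the following:

- the sum, difference, product or quotient of two earlier numbers;
- the entries of the stabilizing solution for data $(A,B,C,D,Q,R)$ whose entries are earlier numbers.

The program is *valid* if all its quotients and stabilizing solutions exist. Its size is the length of the list, including the names of all matrix entries.

**Definition 3.** We consider six decision problems. Rational data are written in binary.

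- **(P1)** Given rational data, is Problem 1 solvable?
- **(P2)** Given rational data, is (1) stabilizable and $H(P)\ge0$ feasible?
- **(P3)** Given rational data, is (1) stabilizable?
- **(P4)** Given a valid Riccati program, is its last number positive?

In the remaining two problems, all entries are integers in $[-4,4]$ and one of two cases is promised. The task is to tell which.

- **(G1)** The input is a system (1) with $D=0$. Either some gain gives rate less than $-1$, or there is $x_0\ne0$ such that $E|x(t)|^2\ge e^t|x_0|^2$ for all $t$ and all controls.
- **(G2)** The input is a problem (1)–(2) for which $K=0$ is stabilizing, $Q\ge0$ and $R=\operatorname{diag}(0,\dots,0,-1)$. Either $\mathcal P\ne\emptyset$, or $\inf J=-\infty$ at $x_0=0$ for every control weight $\rho R$ with $\rho>0$.

We first show that stabilizable subspaces can be composed. Call an unconstrained system (4) a *library* if it has two properties:

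- its entries lie in $\{0,\pm1\}$;
- its state is divided into blocks, and its stabilizable subspace is a product with one factor for each block.

These factors are called *available*. A real number $v$ is available if the line $\{(\alpha,\beta):\beta=v\alpha\}$ is. We start from the library $dy=y\,dt$, which makes $\{0\}$ available.

**Lemma 5.** Let $\Sigma$ be a system (4) with constraints $\Gamma_i\zeta\in E_i$, where each $E_i$ is available. Suppose that every entry of the $F_j$ and $\Gamma_i$ is $0$, $\pm1$ or available. Then the library can be enlarged so that $\mathscr E(\Sigma)$ is also available. The number of new states, controls and noises is linear in the size of $\Sigma$. The construction uses only the names of the blocks involved.

*Proof.* Replace each product $v\zeta_l$, where $v$ is an available coefficient, by a new control $\mu$. Add the constraint that $(\zeta_l,\mu)$ lies on the line of $v$. This does not change $\mathscr E(\Sigma)$, and all entries are now $0$ or $\pm1$.

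Adjoin $\Sigma$ to the library, using new Brownian motions. Drop each constraint $\Gamma_i\zeta\in E_i$, and instead add $\Gamma_i\zeta\,d\tilde w_i$ to the block of $E_i$, with another new Brownian motion $\tilde w_i$.

Fix an $L^2$ trajectory $\zeta$ of the adjoined block. By Lemma 2(b), the old library has an $L^2$ trajectory exactly when its initial state is stabilizable and $\zeta$ satisfies all the dropped constraints. So the new stabilizable subspace is the product of the old one and $\mathscr E(\Sigma)$. ∎

**Theorem 2.** From an instance of (P1) or (P4), one can construct in polynomial time an unconstrained system (4) with entries in $\{0,\pm1\}$ and a $0$–$1$ vector $f$ such that the answer is yes if and only if $f\in\mathscr E$.

*Proof.* Call a constrained system *static* if its state equation is $d\omega=-\omega\,dt$. Its stabilizable subspace consists of the states for which some control value satisfies the constraints.

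Apply Lemma 5 to static systems with state $(\alpha,\beta)$. The constraint $\beta-\alpha=0$ makes $1$ available. If $v_1$ and $v_2$ are available, so are the following numbers.

| Number | Constraints |
|---|---|
| $v_1\pm v_2$ | $u_1=v_1\alpha,\ \ u_2=v_2\alpha,\ \ \beta=u_1\pm u_2$ |
| $v_1v_2$ | $u=v_1\alpha,\ \ \beta=v_2u$ |
| $v_1/v_2$, where $v_2\ne0$ | $v_2\beta=v_1\alpha$ |

In particular, rational numbers become available at polynomial cost. Once the data of (6) are available, Lemma 5 makes $\mathscr H$ available. Below, $\mathbf e_i$ denotes a unit coordinate vector.

*Problem (P4).* For a Riccati instruction, use a control $p$ and the static constraints $(\alpha\mathbf e_j,p)\in\mathscr H$ and $\beta=p_i$. By Theorem 1, this makes $P_{ij}$ available. Hence the last number $v$ of the program becomes available. Adjoin the scalar system $d\omega=-v\omega\,dt$, and let $f$ be its unit vector. Then $f\in\mathscr E$ if and only if $v>0$.

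*Problem (P1).* For each $i\le n$, adjoin a static system with scalar state $\omega$, control $p$ and constraint $(\omega\mathbf e_i,p)\in\mathscr H$. By Theorem 1, all these scalar states are stabilizable exactly when a stabilizing solution $P$ exists.

Next adjoin the system

$$d\eta=-(R\eta+D'p)\,dt,\qquad (D\eta,p)\in\mathscr H,$$

with control $p$, and call its stabilizable subspace $E_+$. If $P$ exists, this system is $d\eta=-\Omega\eta\,dt$ with $\Omega=R+D'PD$. So $E_+$ is the positive spectral subspace of $\Omega$.

Finally, for each $j\le m$, adjoin a static system with scalar state $\omega$, control $p$ and constraints

$$(\omega D\mathbf e_j,p)\in\mathscr H,\qquad \omega R\mathbf e_j+D'p\in E_+.$$

If $P$ exists, all these states are stabilizable exactly when $\operatorname{im}\Omega\subseteq E_+$, that is, when $\Omega\ge0$.

Let $f$ be the sum of the unit vectors of the $n+m$ scalar blocks. Since $\mathscr E$ is a product, Lemma 1(a) gives the claim. In both constructions earlier blocks are reused and never copied, so the total size is polynomial. ∎

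The system in Theorem 2 has many noises and no stability margin. To use a single noise, we need the following network, which is the classical Laguerre filter. A *collector of type* $\sigma\in\{0,1\}$ with vector inputs $c_1,\dots,c_s$ is

$$dy_i=\Big[(\sigma-2)y_i-4\sum_{j<i}y_j\Big]dt+c_i\,dw,\qquad y=2\sum_iy_i.$$

Its output is $y$. With zero inputs, its rate is $2\sigma-4\le-2$. Expanding $|y|_P^2$ shows that, for every symmetric $P$,

$$\mathcal G\sum_i|y_i|_P^2=2\sigma\sum_i|y_i|_P^2-|y|_P^2+\sum_i|c_i|_P^2.\tag{7}$$

**Theorem 3.** Let an unconstrained system (4) with entries in $\{0,\pm1\}$ and a $0$–$1$ vector $f$ be given. One can construct in polynomial time instances of (G1) and (G2) with the following properties.

(a) If $f\in\mathscr E$, the first instance admits a gain with rate less than $-1$, and the second is in the unbounded case.

(b) If $f\notin\mathscr E$, the first instance admits a nonzero form $W\ge0$ with $\mathcal GW\ge W$ for all states and controls, and is in the growing case. The second instance has $\mathcal P\ne\emptyset$.

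*Proof.* **Step 1: one noise and a margin, with large coefficients.**

Let $r$ be a new scalar control and $\varepsilon\ge0$. Form a collector of type $0$ with the inputs

$$F_j\zeta\ \ (1\le j\le d),\qquad \varepsilon\zeta_lf\ \ (\text{one for each component }\zeta_l),\qquad rf.$$

Replace (4) by $dx=F_0\zeta\,dt+y\,dw$, where $y$ is the output of this collector. With $\chi=(x,y_1,\dots,y_s)$ and $\xi=(\chi,u,r)$, write the resulting system as

$$d\chi=\mathsf A_0\xi\,dt+\mathsf C_\varepsilon\xi\,dw.$$

For $\tilde P=\operatorname{diag}(P,\dots,P)$, identity (7) gives

$$2\chi'\tilde P\mathsf A_0\xi+|\mathsf C_\varepsilon\xi|_{\tilde P}^2=2x'PF_0\zeta+\sum_{j\ge1}|F_j\zeta|_P^2+f'Pf\,(\varepsilon^2|\zeta|^2+r^2).\tag{8}$$

For $N\ge1$, define the *fast system*

$$d\chi=(\mathsf A\xi-\chi)\,dt+\mathsf C\xi\,dw,\qquad \mathsf A\xi=N^4\mathsf A_0\xi+2\chi,\quad \mathsf C=N(N+1)\mathsf C_{1/N}.\tag{9}$$

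Its entries are integer polynomials in $N$. We choose $N$ so that the following two statements hold.

**(Y)** If $f\in\mathscr E$, there are a subspace $V$ and a feedback $u=K\chi$ such that the drift and diffusion of (9) lie in $V$ for all $\chi\in V$ and all $r$. For $r=0$, the rate on $V$ is less than $-1$.

**(N)** If $f\notin\mathscr E$, there are $\tilde P\ge0$ and $\kappa>0$ such that, for all vectors $\xi,a,c$,

$$2\chi'\tilde P(a-\chi)+|c|_{\tilde P}^2+\kappa\big(|a-\mathsf A\xi|^2+|c-\mathsf C\xi|^2\big)\ge|\chi|_{\tilde P}^2+r^2.\tag{10}$$

Moreover, $\tilde P\mathsf C\xi=0$ implies $u=0$ and $r=0$.

To prove (Y), take $V=\mathscr E^{s+1}$ and the gain of Lemma 2(a). Invariance holds because $f\in\mathscr E$.

First let $\varepsilon=0$ and $r=0$, and let $P$ be a Lyapunov matrix of the original closed loop on $\mathscr E$. Then (8) shows that $x\in L^2$. Hence the collector states are in $L^2$, and the rate on $V$ is negative.

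After rescaling time by $N^4$, the coefficients of (9) converge to those of this system as $N\to\infty$. So the conclusion of (Y) holds for all large $N$.

That conclusion asserts the existence of an orthogonal projection onto $V$, a gain and a Lyapunov matrix that satisfy polynomial conditions of bounded degree. By Lemma 4, it holds at $N=2^{2^{k_0}}$, where $k_0$ is polynomial in the input length. Fix this $N$.

To prove (N), take $P$ from Lemma 3 with $f'Pf\ge N^2$. For $\varepsilon=1/N$, the right side of (8) is at least $r^2$. Put $e=a-\mathsf A\xi$, $\tilde e=c-\mathsf C\xi$ and $\vartheta=N^2/(N+1)^2$. Then

$$2\chi'\tilde P(a-\chi)\ge2N^4\chi'\tilde P\mathsf A_0\xi+|\chi|_{\tilde P}^2-|e|_{\tilde P}^2,$$

$$|c|_{\tilde P}^2\ge\vartheta|\mathsf C\xi|_{\tilde P}^2-\frac{\vartheta}{1-\vartheta}|\tilde e|_{\tilde P}^2=N^4|\mathsf C_{1/N}\xi|_{\tilde P}^2-\frac{\vartheta}{1-\vartheta}|\tilde e|_{\tilde P}^2.$$

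Adding these gives (10) for large $\kappa$. The last assertion of (N) follows from the inputs $\varepsilon\zeta_lf$ and $rf$, since $Pf\ne0$.

**Step 2: bounded coefficients.**

By repeated squaring, one arithmetic circuit of polynomial size computes all entries of $\mathsf A$ and $\mathsf C$. Gate $1$ has value $v_1=1$. Every other gate $g$ has value $v_g=v_{g_1}\pm v_{g_2}$ or $v_g=v_{g_1}v_{g_2}$, where $g_1,g_2<g$.

For each entry of $\mathsf A$ and $\mathsf C$, introduce a control $\mu$, called a *claim*. If the entry is $v_g$ and lies in column $l$, the intended value of $\mu$ is $v_g\xi_l$. Let $a_i$ and $c_i$ be the sums of the claims in row $i$ of $\mathsf A$ and $\mathsf C$, respectively. Replace (9) by

$$d\chi=(a-\chi)\,dt+c\,dw.$$

Each claim sends the pair $(\xi_l,\mu)$ to its gate. Gate $g$ has a collector of type $1$. Its inputs are all the pairs sent to $g$, its states are $y_{g,i}\in\mathbb R^2$, and its output is $(\alpha_g,\beta_g)$. If $g>1$, the gate also has a control $u_g$ and sends two pairs:

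- a sum or difference gate sends $(\alpha_g,u_g)$ to $g_1$ and $(\alpha_g,\pm(\beta_g-u_g))$ to $g_2$;
- a product gate sends $(\alpha_g,u_g)$ to $g_1$ and $(u_g,\beta_g)$ to $g_2$.

Call this system the *core*, and put $\phi=\beta_1-\alpha_1$. Its entries are integers in $[-4,4]$.

Define the *error* of a pair at gate $g$ by $e_g(\alpha,\beta)=\beta-v_g\alpha$. Let $e^{(1)},e^{(2)}$ be the errors of the two pairs that $g$ sends. Then, for every value of $u_g$,

$$e_g(\alpha_g,\beta_g)=e^{(1)}\pm e^{(2)}\quad\text{or}\quad e_g(\alpha_g,\beta_g)=v_{g_2}e^{(1)}+e^{(2)},\tag{11}$$

according to the type of the gate.

*The core when $f\notin\mathscr E$.* Set $p_1=1$. By (11), we can choose successive weights $p_g>0$ such that

$$p_g\,e_g(\alpha_g,\beta_g)^2\le p_{g_1}(e^{(1)})^2+p_{g_2}(e^{(2)})^2.$$

Let $W_1=\sum_{g,i}p_g\,e_g(y_{g,i})^2$, and sum (7) over the gates. The output term of each gate $g>1$ is dominated by the two input terms that it sends. Hence

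$$\mathcal GW_1+\phi^2\ge2W_1+\big(\min_gp_g\big)\sum_{\text{claims}}(\mu-v_g\xi_l)^2.$$

The vectors $a-\mathsf A\xi$ and $c-\mathsf C\xi$ consist of sums of claim errors. So by (10), for every small $\delta>0$, the form $W_c=W_1+\delta|\chi|_{\tilde P}^2$ satisfies

$$\mathcal GW_c+\phi^2\ge W_c+\delta r^2.\tag{12}$$

At the zero state, $\mathcal GW_c$ is positive definite in the controls. Indeed, it is then a sum of nonnegative diffusion terms. If they all vanish, then every $u_g=0$, every claim is correct, and $\tilde P\mathsf C\xi=0$. By (N), $u=0$ and $r=0$, so the claims vanish too.

Thus, for all large $t=1/\delta$, there is a form $W_c\ge0$ that satisfies (12) and this definiteness property. By Lemma 4, there is one for $\delta=2^{-2^k}$, where $k$ is polynomial in the size of the core. Fix this $k$. It is chosen from the size of the core alone, without knowing which case holds.

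*The core when $f\in\mathscr E$.* Write $\chi=\chi^V+\chi^\perp$, with $\chi^V\in V$ and $\chi^\perp\perp V$. Use the feedback

$$u=K\chi^V,\qquad u_g=v_{g_1}\alpha_g,\qquad \mu=v_g\bar\xi_l,\quad\text{where }\bar\xi=(\chi^V,u,r).\tag{13}$$

Then $d\chi^\perp=-\chi^\perp dt$, and the claim errors depend only on $\chi^\perp$. Also $e^{(1)}=0$ at every gate, so (11) expresses $e^{(2)}$ through the output error of that gate. The closed loop is therefore block triangular in the following order:

1. $\chi^\perp$;
2. the errors $e_g(y_{g,i})$, by decreasing $g$;
3. $\chi^V$;
4. the first components of the $y_{g,i}$, by decreasing $g$.

Every diagonal block has rate less than $-1$. The signal $\phi$ depends only on group 2, and $r$ enters only groups 3 and 4.

**Step 3: amplification and the instance of (G2).**

Add scalar states $z_1,\dots,z_k$ and controls $r_2,\dots,r_k,h$, with

$$dz_j=(r_j-z_j)\,dt+r_{j+1}\,dw,\qquad r_1=r,\quad r_{k+1}=2h.\tag{14}$$

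For the core together with (14), take the running cost

$$\phi^2+4\sum_jz_j^2-h^2.\tag{15}$$

All entries are integers in $[-4,4]$, $Q\ge0$, and $R=\operatorname{diag}(0,\dots,0,-1)$. With zero controls, the system is triangular with stable diagonal blocks.

Put $q_j=2^{-2^{k-j}}$ for $0\le j\le k$, and $W_z=\sum_{j=1}^kq_jz_j^2$. Since $q_j^2=q_{j-1}$ and $q_j\le q_k=\frac12$,

$$\begin{aligned}\mathcal GW_z+q_0r_1^2&=\sum_j\big[(z_j+q_jr_j)^2-(1+2q_j)z_j^2\big]+2h^2\\&\ge-2\sum_jz_j^2+2h^2.\end{aligned}\tag{16}$$

Suppose $f\notin\mathscr E$. Adding (16) to (12), with $\delta=q_0$, gives

$$\mathcal G(W_c+W_z)+\phi^2+4\sum_jz_j^2-h^2\ge W_c+W_z+h^2.\tag{17}$$

Hence the matrix $\hat P$ of $W_c+W_z$ satisfies $H(\hat P)\ge0$. At the zero state, the left side of (17) equals

$$\mathcal GW_c+\sum_{j<k}q_jr_{j+1}^2+h^2,$$

which is positive definite in all controls. So $R+D'\hat PD>0$, and $\hat P\in\mathcal P$.

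Suppose $f\in\mathscr E$. Start from the zero state and use (13), $r_j=-\kappa_jz_j$ with $\kappa_j>0$, and $h=\mathbf 1_{[0,1]}$. The trajectory is in $L^2$ and $\phi\equiv0$. Moreover,

$$2(\kappa_j+1)\,E\!\int_0^\infty\! z_j^2\,dt=E\!\int_0^\infty\! r_{j+1}^2\,dt.$$

The right side depends only on $\kappa_{j+1},\dots,\kappa_k$. Choosing $\kappa_k,\dots,\kappa_1$ in this order makes the state cost as small as we wish. So, for any weight $-\rho<0$ on $h$, we obtain $J<0$. Scaling the trajectory gives $\inf J=-\infty$.

**Step 4: the instance of (G1).**

Add a scalar collector of type $1$ with inputs $\phi,2z_1,\dots,2z_k$ and state $\theta=(\theta_0,\dots,\theta_k)$. Let $h$ be its output, so that $h$ is no longer a control. The entries remain in $[-4,4]$. By (7),

$$\mathcal G|\theta|^2=2|\theta|^2+\phi^2+4\sum_jz_j^2-h^2.\tag{18}$$

Suppose $f\notin\mathscr E$. By (17) and (18), the nonzero form $W=W_c+W_z+|\theta|^2\ge0$ satisfies $\mathcal GW\ge W$.

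Suppose $f\in\mathscr E$, and again use (13) and $r_j=-\kappa_jz_j$. The closed loop remains triangular when the block $(\theta,z)$ is placed between groups 2 and 3. It suffices to treat this block with $\phi=0$.

The drift eigenvalues of the collector equal $-1$. So there are a form $S(\theta)>0$ and a constant $c_0$ such that

$$\mathcal GS\le-\tfrac32S-4h^2+c_0\sum_jz_j^2.$$

Set $b_k=1$. For $j=k,\dots,1$, choose $\kappa_j$ with $2\kappa_jb_j\ge c_0+1$, and then set $b_{j-1}=\kappa_j^{-2}$. We have $b_kr_{k+1}^2=4h^2$ and $b_{j-1}r_j^2=z_j^2$. Therefore

$$\mathcal G\Big(S+\sum_jb_jz_j^2\Big)\le-\tfrac32\Big(S+\sum_jb_jz_j^2\Big).$$

Hence the whole closed loop has rate less than $-1$.

It remains to remove the control from the diffusion. Write the present system in the form (1), make $u$ a state, and add the equation $du=v\,dt$ with a new control $v$.

If $f\notin\mathscr E$, the same $W$ still satisfies $\mathcal GW\ge W$. Normalize its largest eigenvalue to $1$, and take a corresponding eigenvector $X_0$ as the initial value of the full state $X$. For every control,

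$$E|X(t)|^2\ge EW(X(t))\ge e^t|X_0|^2.$$

If $f\in\mathscr E$, let $K$ be the gain just found. Let $W_0>0$ be such that $\mathcal GW_0+W_0$ is negative definite when $u=Kx$. Put $e=u-Kx$ and $v=K(Ax+Bu)-\kappa e$, so that

$$de=-\kappa e\,dt-K(Cx+Du)\,dw.$$

There are constants $c_1,c_2>0$, independent of $\delta$ and $\kappa$, such that $\tilde W=W_0+\delta|e|^2$ satisfies

$$\mathcal G\tilde W+\tilde W\le-c_1|x|^2+c_2|e|^2+\delta\big(c_2|x|^2+c_2|e|^2-2\kappa|e|^2\big).$$

Choose $\delta$ small and then $\kappa$ large. The right side becomes negative definite, so the rate is less than $-1$. ∎

**Theorem 4.** Problems (P1)–(P4), (G1), (G2) and their complements are equivalent under polynomial-time many-one reductions. Every decision problem solvable in polynomial time with an oracle for (P3) has a polynomial-time many-one reduction to each of them.

*Proof.* Write $\preceq$ for such a reduction. Theorems 2 and 3 give (P1) $\preceq$ (G1) and (P4) $\preceq$ (G1). Clearly (G1) $\preceq$ (P3). Taking $Q=R=0$ gives (P3) $\preceq$ (P1) and (P3) $\preceq$ (P2).

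*Computing one oracle answer.* Take an instance of (G1) produced by Theorem 3. Add a control $v\in\mathbb R^n$ to its drift, and use the running cost $|x|^2+|u|^2+N|v|^2$. The enlarged system is stabilizable, so Lemma 1(b) with $\hat P=0$ gives a stabilizing solution $P_N$. Put

$$\Delta=N-2\operatorname{tr}P_N.$$

In the growing case, let $W=|x|_P^2$ be as in Theorem 3(b), with $\|P\|=1$. For the enlarged system,

$$\mathcal GW\ge|x|_P^2+2x'Pv\ge-|v|^2.$$

Hence $E\int_0^\infty|v|^2dt\ge W(x_0)$ on every $L^2$ trajectory. It follows that $P_N\ge NP$, so $\Delta<0$.

In the decaying case, for all large $N$, there are $K$ and $P\ge0$ such that $2\operatorname{tr}P<N$ and

$$\mathcal G|x|_P^2+|x|^2+|u|^2\le0\qquad\text{for }u=Kx,\ v=0.$$

By Lemma 4, this holds at $N=2^{2^k}$, where $k$ is polynomial in the dimensions. Then $P_N\le P$, so $\Delta>0$.

The number $|\Delta|$ is the stabilizing solution for the scalar data $A=C=D=0$, $B=R=1$, $Q=\Delta^2$. Thus a valid Riccati program of polynomial size computes the answer bit $(1+\Delta/|\Delta|)/2$ from the entries of the instance.

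*Adaptive queries.* Consider a polynomial-time algorithm with an oracle for (P3), and fix its input. We may assume that the number of queries does not depend on the answers. Convert each query as in Theorems 2 and 3. Pad the results to a common size with stable scalar states and unused controls.

Each query, and the final answer, is a polynomial-time function of the earlier answers. It is therefore computed by a polynomial-size Boolean circuit, and hence by arithmetic instructions. Inserting the program above at each query gives one valid Riccati program for the whole computation.

So every such problem reduces to (P4). In particular, (P3) and its complement do. Therefore (P1), (P3), (P4), (G1) and their complements are equivalent.

*Problem (P2).* We give an oracle algorithm. First test stabilizability, and reject if the test fails. By Lemma 4, there is $N=2^{2^k}$, with $k$ polynomial, such that $H(P)\ge0$, if feasible, has a solution with $\operatorname{tr}P>-N$. Consider the system

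$$H(P)+\varepsilon I\ge0,\qquad\operatorname{tr}P>-N.\tag{19}$$

For $0<\varepsilon\le1$, its solutions have a common upper bound, by (3) applied to a fixed stabilizing gain. Together with the trace condition, this makes them uniformly bounded. So if $H(P)\ge0$ is infeasible, (19) is infeasible for all small $\varepsilon$.

Encode $N$ by $k$ squaring equations and apply Lemma 4 to $t=1/\varepsilon$. This gives such an $\varepsilon$ that is computed by a program of polynomial size.

Now test whether Problem 1 is solvable with the weights $Q+\varepsilon I$ and $R+\varepsilon I$. The proof of Theorem 2 applies because these data are available. If it is solvable, test by (P4) whether its stabilizing solution has trace greater than $-N$.

If $H(P)\ge0$ is feasible, both tests succeed by Lemma 1(b). If both succeed, Lemma 1(a) gives a solution of (19), so $H(P)\ge0$ is feasible. Hence (P2) $\preceq$ (P4).

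*Problem (G2).* Theorems 2 and 3 reduce the complement of (P1) to (G2). Identity (3) gives (G2) $\preceq$ (P2). This completes the equivalences. ∎

**Remark 1.** Give the system constructed for (G1) the weights $Q=I$ and $R=I$. By Lemma 1(b), this definite problem is solvable exactly when the original indefinite problem is. This achieves the reduction sought in [8] without using an element of $\mathcal P$, the kernel condition or detectability. The price is a polynomial increase in dimension.

**Remark 2.** PosSLP is the case of (P4) that uses only sums, differences and products, so it reduces to both gap problems. In the other direction, (P3) is a strict LMI feasibility problem [4]. Hence the sign of any valid Riccati program can be decided by one strict LMI of polynomial size. This holds even when the equations are nested and the matrices $R+D'PD$ are indefinite.

## 4 Examples

**Example 1.** Take $n=m=1$, $A=C=R=-1$ and $B=D=Q=1$. Then

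$$H(P)=\operatorname{diag}(1-P,\ P-1).$$

The LMI has only the solution $P=1$, at which $R+D'PD=0$. The kernel condition fails, so $\mathcal P=\emptyset$ and the criterion in [8] does not apply.

In (6), the constraint gives $q=u-p$. Hence

$$dx=(u-x)\,dt+(u-x)\,dw,\qquad d(p-x)=-(p-x)\,dw.$$

The second equation is uncontrolled and has rate $1$. The first has rate $-1$ when $u=0$. Therefore $\mathscr H=\{p=x\}$. By Theorem 1 and Lemma 1, Problem 1 is solvable and its optimal cost is $x_0^2$.

**Example 2.** This example shows why a decay margin gives little control over the size of a solution. Consider the chain (14) with the collector of Step 4, where $\phi=0$ and the controls are $r_1,\dots,r_k$. It has $2k+1$ states and entries in $[-4,4]$. Step 4 gives a feedback with rate at most $-\frac32$.

On the other hand, (16) and (18) give

$$\mathcal G\big(W_z+|\theta|^2\big)+2^{-2^k}r_1^2\ge2\big(|z|^2+|\theta|^2\big).$$

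If $\|K\|\le2^{2^{k-1}}$, then $E(W_z+|\theta|^2)$ is nondecreasing in closed loop. Every stabilizing gain therefore has norm greater than $2^{2^{k-1}}$.

## 5 Conclusions

For Itô systems with constant rational coefficients, deciding whether an optimal stabilizing gain exists is polynomial-time equivalent to deciding mean-square stabilizability. No assumption on the signs or ranks of the weights is needed. The problem keeps its full difficulty with bounded integer coefficients, a single state-dependent noise, and a constant gap in the decay rate. Nested Riccati equations and adaptive stabilizability tests add no further difficulty.

The gap concerns the decay rate, and no robustness to errors in the coefficients is claimed. The common complexity lies between PosSLP and strict semidefinite feasibility. We have not determined whether it equals either one.
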